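# Sparse High-Dimensional Continuous Difference-in-Differences: Error Profiles and Computing Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sparse models, the usual guarantees for continuous difference-in-differences stop at about $\sqrt n$ relevant covariates. We study what can be learned past that point. For each fraction $t$ of the doses, we ask how accurately the effect curve can be estimated outside a set of that size, and how the answer depends on computing time. We assume sub-Gaussian data, overlap, an effect curve of known smoothness, and an $s$-sparse linear control trend in $p\gg s^2$ covariates, with $p$ polynomial in $n$. We construct a hierarchy of semidefinite balancing estimators whose $T$-th member runs in time $n^{O(T)}$, and we bound every quantile of its error across doses. For each polynomially small $t$, the bound is optimal up to $n^{o(1)}$ factors. Optimality is unconditional when computation is unlimited. In polynomial time it follows from the bipartite planted clique conjecture. In between, it follows from a planted-submatrix hypothesis whose low-degree version we prove. As consequences, we obtain the optimal rates in $L^q$ for $2\le q\le\infty$, and the smallest fraction of doses at which the covariate-free rate must be given up.

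**Keywords:** Difference-in-Differences; Continuous Treatment; Covariate Balancing; Minimax Rate; Computational Complexity

**JEL Classification Codes:** C14; C21; C55

## 1 Introduction

Empirical studies with a continuous treatment typically report an effect at each of many doses. In a difference-in-differences (DiD) design, the target is the average treatment effect on the treated at dose $d$, written $ATT(d)$ (Callaway et al. (2021)). Building on Abadie (2005), Zhang (2023) identifies this curve under conditional parallel trends. He estimates it by double/debiased machine learning, using a series expansion of the conditional density of the dose. Zhang (2026) gives a kernel version and uniform expansions. Both papers require nuisance errors of order $o(n^{-1/4})$. For a Lasso with $s$ relevant covariates, this means that $s$ is smaller than $\sqrt n$.

A researcher with more relevant covariates would like to know how much of the estimated curve can still be trusted. Does the method fail at every dose or only at a few, and would another method do better? Bounds based on products of nuisance errors, as in Kennedy et al. (2017) and the first-order analysis of Bonvini and Kennedy (2026), do not settle this. They also do not exploit a special feature of continuous DiD: all doses are compared with the same control group. A single regression error therefore produces the bias at every dose, and it cannot be aligned with the covariate imbalance at too many doses at once.

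We turn this observation into an estimator and matching lower bounds. Our object is the *error profile*, the quantile function of the absolute error across doses. A single formula, (2.3) below, gives the profile attainable within each time budget. Under Assumption 2.1, and up to $n^{o(1)}$ factors, it has the following implications. The computational lower bounds are conditional, as explained in Section 4.

First, let $J_0$ be the number of series terms that would be optimal without covariates, and let $s$ exceed $\sqrt n$ by a power of $n$. Suppose the generalized propensity score is not assumed smooth in the dose. Then the covariate-free rate can be kept at all doses except a fraction

$$\frac{s^2}{nJ_0}\quad\text{with unlimited computation},\qquad\qquad \frac{s^2}{n\sqrt{J_0}}\quad\text{in polynomial time},$$

whenever these fractions are below one. Neither can be reduced. Extra time helps gradually at first. The fraction then jumps to its statistical limit when the running time reaches roughly $\exp(s^2/n)$.

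Second, one estimator is optimal for its time budget in every $L^q$ norm with $q\ge2$. When the nuisance error dominates, computation matters for finite $q$, but it never matters for the worst dose. Third, the estimator does not fit the conditional density of the dose. It nevertheless benefits from smoothness of that density in the dose, without knowing how much there is.

Our method extends the approximate residual balancing of Athey et al. (2018); see also Zubizarreta (2015) and, for balancing with continuous treatments, Sengupta and Imai (2026). With a binary treatment, residual balancing has error of order $n^{-1/2}+s\log p/n$. This is also the sharp rate for a single regression coefficient (Cai and Guo (2017)). For the smooth component of a partially linear model, the bound of Yu et al. (2019) for penalized least squares has the larger nuisance term $(s\log p/n)^{1/2}$.

The closest mathematical precedent is Collier and Dalalyan (2017). They estimate the sum of a few nonzero Gaussian mean vectors in Euclidean loss and obtain different bounds for coordinatewise, groupwise and exhaustive methods. They leave open whether polynomial time forces a loss. Our problem has an unknown design and an unknown regression, and we treat all error quantiles and time budgets. The semidefinite constraint we use is adapted from sparse principal components (d'Aspremont et al. (2007); Berthet and Rigollet (2013)). The exchange of subset size for running time follows Ding et al. (2024). Our reductions use devices from Ma and Wu (2015), Brennan et al. (2018) and Brennan and Bresler (2020). Measuring the set on which a confidence band fails is an idea of Cai et al. (2014).

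Section 2 sets up the model. Section 3 constructs the estimator and bounds its error. Section 4 gives the lower bounds and their consequences, and Section 5 concludes. Proofs are in the appendix.

## 2 Setup

### 2.1 Identification and Assumptions

We observe $n$ i.i.d. copies of $(Y,D,X)$. Here $Y$ is the change in the outcome between the two periods, $X\in\mathbf R^p$ is a vector of covariates, and $D\in\{0\}\cup[1,2]$ is the dose. Units with $D=0$ are controls. Let $f_D$ and $f_{D|X}$ be the densities of the continuous part of $D$, and define

$$w(d,x):=\frac{f_{D|X}(d|x)}{P(D=0|X=x)}.$$

Under no anticipation and conditional parallel trends, Theorem 4.1 of Zhang (2023) and iterated expectations show that $ATT(d)$ equals

$$\tau(d):=E\big[\,Y-E[Y|X,D=0]\ \big|\ D=d\,\big].\tag{2.1}$$

Our results concern this identified curve. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{C^a}$ for the Hölder norm of order $a$ on $[1,2]$. The norm $C^0$ is the supremum norm.

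**Assumption 2.1.** *For constants $\gamma\ge1/2$, $\rho\ge0$ and $M$:*

*(i) for every unit vector $v$, $E[(v'X)^2|D=0]\ge1/M$ and $E[\exp((v'X)^2/M^2)|D=0]\le2$;*

*(ii) $f_D\ge1/M$ on $[1,2]$, and $\|w(\cdot,X)\|_{C^\rho}\le M$ almost surely;*

*(iii) $E[Y|X,D=0]=X'\beta$, where $\beta$ has at most $s$ nonzero entries;*

*(iv) $R:=Y-X'\beta$ satisfies $E[e^{R^2/M^2}|X,D=0]\le2$ and $E[e^{R^2/M^2}|D=d]\le2$;*

*(v) $\|\tau\|_{C^\gamma}\le M$.*

Let $\mathcal P$ be the set of such distributions. Treatment effects may vary with $X$, and the dose may depend on all $p$ covariates in a nonlinear way. For $\rho=0$, condition (ii) is only an overlap condition. For $\rho>0$ it also makes the generalized propensity score smooth in the dose.

Throughout,

$$s=\lceil n^\sigma\rceil,\quad \tfrac12\le\sigma<1,\qquad p=\lceil n^{a_0}\rceil,\quad a_0>2\sigma,\qquad \delta:=s/n,\qquad J_0:=n^{1/(2\gamma+1)}.$$

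The covariate-free rate is $J_0^{-\gamma}=\sqrt{J_0/n}$. Our estimator attains it at every dose, up to logarithms, when $\sigma=1/2$. Sparser models are contained in that case.

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log n)^Cb$, where $C$ depends only on the fixed constants. "With high probability" means with probability tending to one, uniformly over $\mathcal P$.

### 2.2 The Error Profile

For an estimator $\hat\tau$ and $t\in[0,1]$, define

$$e(\hat\tau,t):=\inf\big\{x\ge0:\ \mathrm{Leb}\{d:|\hat\tau(d)-\tau(d)|>x\}\le t\big\}.$$

This is the largest error that remains after discarding the worst fraction $t$ of doses.

We index time budgets by $T=\lceil n^\omega\rceil$ with $\omega\ge0$. An estimator *has budget $T$* if it can be computed, and evaluated at any dose, in time $n^{O(T)}$. Thus $T=1$ is polynomial time. Algorithms may use real arithmetic and draw uniform and normal variables.

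For $J\ge1$, put

$$m:=1\vee tJ,\qquad \Pi:=1\vee\min\Big\{\frac mT,\sqrt{\frac JT}\Big\},\qquad A(J):=\min\{J^{-\gamma},\ \delta^{1/2}J^{-\rho}\}.\tag{2.2}$$

The rate that governs the problem is

$$r(t,T):=J_0^{-\gamma}+\max_{1\le J\le J_0}\Phi(J),\qquad \Phi(J):=\min\Big\{A(J),\ \delta\sqrt{J\Pi/m}\Big\}.\tag{2.3}$$

To interpret it, divide the doses into $J$ cells, of which $m$ are affected by confounding. Smoothness caps the error at this resolution at $A(J)$. Confounding of size $\delta\sqrt{J/m}$ cannot be detected by any method. The factor $\sqrt\Pi$ is the additional cost of limited time. We write $r(t,\infty)$ for the rate with $\Pi=1$. It equals $r(t,T)$ whenever $T\ge J_0$.

## 3 Semidefinite Balancing

### 3.1 Series Representation

Fix an integer $k_0>\gamma\vee\rho$. Let $V_\ell$ be the space of piecewise polynomials of degree less than $k_0$ on the $2^\ell$ equal cells of $[1,2]$. Let the vector $\phi_0$ list an orthonormal basis of $V_0$. For $\ell\ge1$, let $\phi_\ell$ list an orthonormal basis of the orthogonal complement of $V_{\ell-1}$ in $V_\ell$, with $k_0$ functions supported on each cell of level $\ell-1$ (Alpert (1993)). Its length is $N_\ell\asymp2^\ell$, and $|\phi_\ell(d)|^2\lesssim2^\ell$. Set $\phi_\ell(0)=0$.

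The ideal weights for the controls are the series coefficients of Zhang (2023), divided by the probability of being a control:

$$w_\ell(x):=\int\phi_\ell(d)\,w(d,x)\,\mathrm dd=\frac{E[\phi_\ell(D)|X=x]}{P(D=0|X=x)}.$$

Bessel's inequality and Taylor's theorem give

$$|w_\ell(X)|\le M,\qquad |w_\ell(X)|_\infty\lesssim2^{-\ell(\rho+1/2)}.\tag{3.1}$$

We do not estimate $w_\ell$. We look instead for weights that balance the covariates as well as $w_\ell$ would.

### 3.2 The Estimator

Given weights $\lambda_i\in\mathbf R^{N_\ell}$ for the controls, define the $p\times N_\ell$ imbalance matrix

$$G_\ell:=\frac1{\sqrt n}\Big(\sum_{D_i>0}X_i\phi_\ell(D_i)'-\sum_{D_i=0}X_i\lambda_i'\Big).$$

Let $\hat\Sigma:=n^{-1}\sum_{i=1}^nX_iX_i'$ and $\Lambda:=\log^3n$. For a matrix $B$, let $\|B\|_{(K)}$ be the largest operator norm of a $K\times K$ submatrix.

**Algorithm 3.1 (Balancing Estimator with Budget $T$).**

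*Step 1.* Let $\hat\beta$ minimize $n^{-1}\sum_{D_i=0}(Y_i-X_i'b)^2+n^{-1/2}(\log n)|b|_1$. Set $\hat R_i:=Y_i-X_i'\hat\beta$.

*Step 2.* For each $\ell$ with $2^\ell\le\sqrt n$, put $N=N_\ell$ and $K=T\wedge N$. Minimize $\max_i|\lambda_i|_\infty$ over weights and symmetric $p\times p$ matrices $\Omega$, subject to

$$\|G_\ell\|_{(K)}\le\Lambda\sqrt K,\qquad G_\ell G_\ell'\preceq\Lambda N\hat\Sigma+\Omega,\qquad\|\Omega\|_{(K)}\le\Lambda\sqrt{NK}.\tag{3.2}$$

Then set $\hat\theta_\ell:=n^{-1}\sum_{D_i>0}\phi_\ell(D_i)\hat R_i-n^{-1}\sum_{D_i=0}\lambda_i\hat R_i$.

*Step 3.* Let $\hat\tau_L\in V_L$ solve $n^{-1}\sum_{D_i>0}\phi_\ell(D_i)\hat\tau_L(D_i)=\hat\theta_\ell$ for all $\ell\le L$.

*Step 4.* With $L_0:=\lfloor\log_2J_0\rfloor$, return

$$\hat\tau:=\hat\tau_0+\sum_{L=1}^{L_0}\mathrm{clip}\big(\hat\tau_L-\hat\tau_{L-1},\ 2^{-L\gamma}\log n\big),$$

where $\mathrm{clip}(x,y)$ is the point of $[-y,y]$ nearest to $x$. If a program is infeasible or a linear system is singular, return zero.

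By a Schur complement, the middle constraint in (3.2) is a linear matrix inequality. Step 2 is therefore a semidefinite program of size $n^{O(T)}$. Solving it to additive accuracy $1/n$ suffices for all the bounds below. The algorithm uses $\gamma$ and $k_0$, but not $s$, $\rho$, $M$ or $t$.

The constraints have different roles. The first prevents a sparse regression error from biasing many coefficients within any group of $K$. The other two limit the total bias across all coefficients. With $T=1$, the first constraint alone is ordinary balancing, applied to one basis function at a time.

### 3.3 Theoretical Results

**Theorem 3.1 (Error Profile).** *Suppose Assumption 2.1 holds. With high probability, the estimator of Algorithm 3.1 satisfies*

$$e(\hat\tau,t)\lessapprox r(t,T)\qquad\text{simultaneously for all }t\in[0,1].$$

For inference, it is useful to compare $\hat\tau_L$ with the infeasible estimator $\tilde\tau_L$. The latter knows $\beta$ and regresses $R$ on $V_L$ among the treated.

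**Theorem 3.2 (Oracle Equivalence at Most Doses).** *Suppose Assumption 2.1 holds. Fix $\eta>0$, and let $J=2^L$ satisfy $n^{3\eta}\le J\le\sqrt n$. With high probability,*

$$\mathrm{Leb}\Big\{d:|\hat\tau_L(d)-\tilde\tau_L(d)|>n^{-\eta}\sqrt{J/n}\Big\}\ \lessapprox\ n^{2\eta}\,\frac{s^2}{nJ}\,\Big(1\vee\frac JT\Big)^{1/2}.$$

*If $T\ge n^{3\eta}s^2/n$, the last factor can be dropped.*

The scale $\sqrt{J/n}$ is that of the standard error of a series estimator. When the bound tends to zero, estimating $\beta$ is thus negligible at all but a vanishing fraction of doses. In polynomial time this allows $s$ to approach $n^{1/2}J^{1/4}$.

## 4 Lower Bounds and Consequences

### 4.1 Lower Bounds

In this section $M$ is at least a constant depending on $\gamma$ and $\rho$.

**Theorem 4.1 (Statistical Lower Bound).** *Fix $\alpha,\epsilon>0$ and let $t=n^{-\alpha}$. For every estimator $\check\tau$ and all large $n$,*

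$$\sup_{P\in\mathcal P}P\big(e(\check\tau,t)>n^{-\epsilon}r(t,\infty)\big)>1/4.$$

To treat limited budgets, we use the *planted submatrix problem*. One observes a $p\times J$ matrix $W$. Under the null, its entries are i.i.d. standard normal. Under the alternative, $\mu$ is added to each entry of a uniformly random $s\times k$ submatrix. Call sequences $(J,k,\mu)$ *$T$-hard* if, for some $\eta>0$ and all large $n$,

$$n^\eta\le J\le n,\qquad k^2\le n^{-\eta}JT,\qquad \mu^2\le n^{-\eta}/T.$$

**Assumption 4.1 (Hardness at Budget $T$).** *For $T$-hard sequences, no test running in time $n^{O(T)}$ has error probabilities that sum to less than $2/3$ for infinitely many $n$.*

For $T=1$ this follows from the bipartite planted clique conjecture (Brennan and Bresler (2020), Conjecture 2.3). That conjecture concerns a $p\times J$ matrix of fair bits, with $p$ and $J$ polynomially related. It states that no polynomial-time test detects a planted $s\times k$ block of ones with nonvanishing advantage when $s=o(\sqrt p)$ and $k=o(\sqrt J)$.

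**Proposition 4.1.** *(i) The bipartite planted clique conjecture implies Assumption 4.1 for $T=1$.*

*(ii) For every budget $T$ and all $T$-hard sequences,*

$$|E_1f(W)-E_0f(W)|\le o(1)\sqrt{\mathrm{Var}_0f(W)}$$

*uniformly over polynomials $f$ of degree at most $n^{\eta/2}T$. The subscripts $0$ and $1$ denote the null and the alternative.*

Part (ii) is the customary form of evidence for subexponential hardness (Kunisky et al. (2019); Schramm and Wein (2022)). It does not prove Assumption 4.1.

**Theorem 4.2 (Computational Lower Bound).** *Suppose Assumption 4.1 holds at budget $T$. Fix $\alpha,\epsilon>0$ and let $t=n^{-\alpha}$. For every estimator $\check\tau$ with budget $T$ and all large $n$,*

$$\sup_{P\in\mathcal P}P\big(e(\check\tau,t)>n^{-\epsilon}r(t,T)\big)>1/4.$$

The distributions used in both proofs have Gaussian errors and effects that do not vary with $X$. Their ratio $w$ is log-linear in an index of at most $s$ covariates. Adding a sparse model of this kind for the generalized propensity score therefore cannot improve the rates.

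### 4.2 How Many Doses Are Lost?

**Corollary 4.1.** *Let $\rho=0$ and $\sigma>1/2$, and define*

$$t^*:=\begin{cases}s^2/(n\sqrt{J_0T})&\text{if }\omega<2\sigma-1,\\ s^2/(nJ_0)&\text{if }\omega\ge2\sigma-1.\end{cases}$$

*(i) If $t^*\le1$, then $e(\hat\tau,t^*)\lessapprox J_0^{-\gamma}$ with high probability.*

*(ii) Let $t=n^{-\alpha}$ be smaller than $t^*\wedge1$ by a power of $n$. If $\omega<2\sigma-1$, suppose Assumption 4.1 holds. Then there is $c>0$ such that every estimator with budget $T$ has $\sup_{\mathcal P}P(e(\check\tau,t)>n^cJ_0^{-\gamma})>1/4$ for all large $n$. If $\omega\ge2\sigma-1$, this holds for all estimators.*

**Example 4.1.** Take $\gamma=2$ and $s=n^{0.52}$. In polynomial time, the lost fraction is $n^{-0.06}$. It falls toward $n^{-0.08}$ as $\omega$ rises toward $0.04$. At $\omega=0.04$ it jumps to $n^{-0.16}$, and further computation does not help. The lost fraction vanishes for $\sigma<0.55$ in polynomial time, and for $\sigma<0.6$ with unlimited computation. ■

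### 4.3 Integrated Losses

**Corollary 4.2.** *Let $2\le q\le\infty$ and $r_q(T):=\sup_{0<t\le1}t^{1/q}r(t,T)$. With high probability, $\|\hat\tau-\tau\|_{L^q}\lessapprox r_q(T)$. Theorems 4.1 and 4.2 hold with the $L^q$ error and $r_q$ in place of $e$ and $r$.*

*If $\rho=0$ or $\rho\ge\gamma$, then*

$$r_q(\infty)\asymp J_0^{-\gamma}+\delta J_a^{1/2-1/q},\qquad r_q(1)\asymp r_{2q}(\infty)+\delta J_b^{1/4}.$$

*Here $(J_a,J_b)=(\delta^{-2/(2\gamma+1)},\delta^{-4/(4\gamma+1)})$ if $\rho=0$, and $(J_a,J_b)=(\delta^{-1/(2\rho+1)},\delta^{-2/(4\rho+1)})$ if $\rho\ge\gamma$.*

Apart from a floor that does not depend on $q$, restricting to polynomial time has the same effect as doubling the exponent of the loss. For $q=2$ and $q=\infty$, the terms added to $J_0^{-\gamma}$ are as follows.

| | $L^2$, unlimited time | $L^2$, polynomial time | $L^\infty$, any budget |
|---|---|---|---|
| $\rho=0$ | $\delta$ | $\delta^{1-1/(4\gamma+1)}$ | $\delta^{1-1/(2\gamma+1)}$ |
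| $\rho\ge\gamma$ | $\delta$ | $\delta^{1-1/(8\rho+2)}$ | $\delta^{1-1/(4\rho+2)}$ |

Suppose each series coefficient of the conditional density is learned with mean squared error $\delta$. Theorem 3.2 of Zhang (2023) then gives a density error of order $\delta^{\rho/(2\rho+1)}$. Its product with the Lasso error $\delta^{1/2}$ is the lower right entry of the table. In this case the product rule gives the nuisance term at the worst dose, but overstates it for every finite $q$.

## 5 Conclusion

Past $\sqrt n$ relevant covariates, continuous DiD first loses accuracy on a small set of doses. We have characterized the size of that set and the errors on it, and have shown how both respond to computing time. The results assume an exactly sparse control trend, known $\gamma\ge1/2$, and polynomial $p\gg s^2$. They do not determine subpolynomial factors. The upper bounds and Theorem 4.1 are unconditional, while optimality under limited time rests on Assumption 4.1.

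## A Proofs

By Assumption 2.1(ii), $P(D=0)\ge1/(1+M)$, $P(D>0)\ge1/M$ and $f_D\le M$. Also, the law of $X$ given $D=d$ has density at most $M^2$ with respect to its law given $D=0$. Hence $X$ is uniformly sub-Gaussian given $D$. All levels below satisfy $2^\ell\le\sqrt n$, so that

$$K\le N\lesssim\sqrt n\le s.\tag{A.1}$$

### A.1 Auxiliary Results

**Lemma A.1.** *With high probability, the weights $\lambda_i=w_\ell(X_i)$ are feasible in (3.2) at every level.*

*Proof.* Put $\xi_i:=\phi_\ell(D_i)-\mathbf 1\{D_i=0\}w_\ell(X_i)$. Then $E[\xi_i|X_i]=0$, $|\xi_i|^2\lesssim N$ and $G_\ell=n^{-1/2}\sum_iX_i\xi_i'$. Choose

$$\Omega:=\frac1n\sum_{i\ne j}(\xi_i'\xi_j)X_iX_j'.$$

The middle constraint holds because $G_\ell G_\ell'-\Omega=n^{-1}\sum_i|\xi_i|^2X_iX_i'\preceq CN\hat\Sigma$.

*Step 1: Linear forms.* For a unit vector $v$ and a set $I$ of observations, let $z_I(v):=n^{-1/2}\sum_{i\in I}(v'X_i)\xi_i$. Let $u$ be a unit vector. Conditioning on $D$, and using (3.1) and $E(u'\phi_\ell(D))^2\le M$, we get

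$$E|(v'X)(u'\xi)|^j\le j!\,C^jN^{(j-2)/2},\qquad j\ge2.$$

Write $\|\cdot\|_\kappa$ for the $L^\kappa(P)$ norm. Bernstein's inequality and (A.1) give

$$\|u'z_I(v)\|_\kappa\lesssim\sqrt\kappa+\kappa\sqrt{N/n}\lesssim\sqrt{\kappa\log n}\qquad\text{for }2\le\kappa\lesssim N\log n.\tag{A.2}$$

Apply (A.2) with exponent $\kappa\vee N$ on a $1/2$-net of the sphere with at most $5^N$ points. This yields $\big\||z_I(v)|\big\|_\kappa\lesssim\sqrt{(N+\kappa)\log n}$.

*Step 2: Quadratic forms.* For unit vectors $v$ and $\tilde v$, the quantity $v'\Omega\tilde v$ is four times the average of $z_I(v)'z_{I^c}(\tilde v)$ over all subsets $I$. The two factors are independent. Condition on the second, apply Step 1, and use Minkowski's inequality to obtain

$$\|v'\Omega\tilde v\|_\kappa\lesssim\sqrt{\kappa(N+\kappa)}\,\log n.$$

*Step 3: Union bound.* Using $1/4$-nets on each support, each of the two norms in (3.2) is at most twice a maximum of $(9p)^{2K}$ bilinear forms. Take $\kappa=CK\log n$ with $C$ large. A variable exceeds $e$ times its $L^\kappa$ norm with probability at most $e^{-\kappa}$. So, with probability at least $1-1/n$,

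$$\|G_\ell\|_{(K)}\lesssim\sqrt K\log n,\qquad\|\Omega\|_{(K)}\lesssim\sqrt{NK}\log^2n.$$

There are $O(\log n)$ levels, which completes the proof. ■

Let $\Delta:=\beta-\hat\beta$. Define $c_\ell:=n^{-1/2}G_\ell'\Delta$, with $G_\ell$ evaluated at the computed weights.

**Lemma A.2.** *With high probability, at every level, with $J=2^\ell$:*

*(a) the squares of any $K$ coordinates of $c_\ell$ have sum $\lessapprox\delta^2$;*

*(b) $|c_\ell|^2\lessapprox\delta^2(1\vee J/T)^{1/2}$;*

*(c) $|c_\ell|_\infty\lessapprox\delta^{1/2}(J^{-\rho-1/2}+n^{-1/2})$.*

*Proof.* We first recall the Lasso bounds (Bickel et al. (2009)). With high probability, $|n^{-1}\sum_{D_i=0}X_iR_i|_\infty\lesssim\sqrt{\log n/n}$. The basic inequality then places $\Delta$ in the cone $|v_{S^c}|_1\le3|v_S|_1$, where $S$ is the support of $\beta$. It also gives $n^{-1}\sum_{D_i=0}(X_i'\Delta)^2\lessapprox\delta^{1/2}|\Delta|$.

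Rudelson and Zhou (2013) show that, for sub-Gaussian rows with second-moment eigenvalues bounded above and below, the empirical quadratic form is $\gtrsim|v|^2$ on this cone with high probability when $s\log p=o(n)$. The number of controls is of order $n$, so

$$|\Delta|_1\lessapprox s/\sqrt n,\qquad|\Delta|^2+\Delta'\hat\Sigma\Delta\lessapprox\delta.\tag{A.3}$$

For the treated part of $\hat\Sigma$ we used Markov's inequality, conditionally on the treatment indicators and the control data. Under this conditioning, $\Delta$ is fixed and the treated observations are i.i.d.

Sort the coordinates of $\Delta$ by magnitude and split it into consecutive blocks $\Delta_{(j)}$ of size $K$. By (A.1) and (A.3),

$$\sum_j|\Delta_{(j)}|\le|\Delta|+|\Delta|_1/\sqrt K\lessapprox s/\sqrt{nK}.$$

Combining this with the first constraint in (3.2) gives (a). The other two constraints give

$$|c_\ell|^2\lessapprox\frac{N\delta}n+\frac{\sqrt{NK}}n\cdot\frac{s^2}{nK}\lesssim\delta^2\sqrt{N/K},$$

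which is (b).

For (c), Lemma A.1 and (3.1) show that the computed weights satisfy

$$\max_i|\lambda_i|_\infty\lesssim J^{-\rho-1/2}.\tag{A.4}$$

By Cauchy–Schwarz and (A.3), the control part of each coordinate of $c_\ell$ is $\lessapprox\delta^{1/2}J^{-\rho-1/2}$. For the treated part, condition as above. For fixed $v$,

$$E[\phi_\ell(D)X'v]=E[\mathbf 1\{D=0\}w_\ell(X)X'v].$$

So each conditional mean is $\lesssim J^{-\rho-1/2}|\Delta|$ in absolute value. By Bernstein's inequality, all deviations from these means are $\lesssim|\Delta|\sqrt{\log n/n}$. ■

Let $B_\ell(d)$ be $2^{\ell/2}$ times the largest $|c_{\ell j}|$ among the $k_0$ basis functions whose cell contains $d$.

**Lemma A.3.** *With high probability, for every level $L$ and every dose $d$,*

$$|\tilde\tau_L(d)-\tau(d)|\lesssim2^{-L\gamma}+\sqrt{2^L\log n/n},\qquad|\hat\tau_L(d)-\tilde\tau_L(d)|\lessapprox n^{-1/2}+\sum_{\ell\le L}B_\ell(d).$$

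*Proof.* On each cell, take the orthonormal polynomials of degree less than $k_0$. Their empirical Gram matrix has mean between $M^{-1}I$ and $MI$. Its entries deviate from their means by $O(\sqrt{2^L\log n/n})=o(1)$, uniformly over cells and levels.

Suppose $h,g\in V_L$ satisfy $n^{-1}\sum_{D_i>0}h(D_i)f(D_i)=\int gf$ for all $f\in V_L$. Take $f$ to be $h$ restricted to one cell. Since norms on polynomials of fixed degree are equivalent,

$$\sup_{\rm cell}|h|\lesssim\sup_{\rm cell}|g|.\tag{A.5}$$

For the first claim, choose $h_0\in V_L$ with $\|h_0-\tau\|_\infty\lesssim2^{-L\gamma}$. Recall that $E[R|D=d]=\tau(d)$. For each orthonormal cell polynomial $f$, Bernstein's inequality gives

$$\Big|n^{-1}\sum_{D_i>0}f(D_i)(R_i-h_0(D_i))\Big|\lesssim2^{-L(\gamma+1/2)}+\sqrt{\log n/n}.$$

Now apply (A.5) to $h=\tilde\tau_L-h_0$.

For the second claim, apply (A.5) to $h=\hat\tau_L-\tilde\tau_L$. Since $\hat R_i=R_i+X_i'\Delta$, the level-$\ell$ coefficients of the corresponding $g$ are $c_\ell-n^{-1}\sum_{D_i=0}\lambda_iR_i$. The weights depend only on the doses and covariates. Given these, the control residuals are independent, centered and sub-Gaussian. By (A.4), every coordinate of the last sum is $\lessapprox2^{-\ell/2}n^{-1/2}$. Summing over levels proves the claim. ■

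### A.2 Proof of Theorem 3.1

Work on the events of the three lemmas.

*Step 1: Clipping.* For $L\le L_0$ we have $\sqrt{2^L/n}\le2^{-L\gamma}$. By Lemma A.3, $\tilde\tau_L-\tilde\tau_{L-1}$ lies within the clipping interval for large $n$. Its distance from the $L$-th clipped increment is therefore at most

$$\min\big\{|\hat\tau_L-\tilde\tau_L|+|\hat\tau_{L-1}-\tilde\tau_{L-1}|,\ \ 2\cdot2^{-L\gamma}\log n\big\}.$$

Sum over $L$, using $2^{-L\gamma}\le2^{-\ell\gamma}$ for $\ell\le L$ and $B_0\lessapprox\delta$. This gives

$$|\hat\tau(d)-\tau(d)|\lessapprox J_0^{-\gamma}+\sum_{\ell\le L_0}\min\{B_\ell(d),2^{-\ell\gamma}\}.\tag{A.6}$$

*Step 2: The discarded doses.* Fix $t$. At level $\ell$, put $J=2^\ell$ and $m_\ell:=1\vee\lceil tJ/(2L_0+2)\rceil$. Discard the cells of the $m_\ell-1$ largest coordinates of $c_\ell$ in absolute value. Each cell has length at most $2/J$, so the total length discarded over all levels is at most $t$.

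By Lemma A.2(a) and (b), and because $m\lessapprox m_\ell$, every remaining coordinate satisfies

$$c_{\ell j}^2\lessapprox\delta^2\min\Big\{\frac1{m\wedge T},\ \frac{(1\vee J/T)^{1/2}}m\Big\}=\frac{\delta^2\Pi}m.$$

Thus $B_\ell(d)\lessapprox\delta\sqrt{J\Pi/m}$ at the remaining doses. Lemma A.2(c) also gives $B_\ell(d)\lessapprox\delta^{1/2}J^{-\rho}+J_0^{-\gamma}$ everywhere. Each summand in (A.6) is therefore $\lessapprox\Phi(J)+J_0^{-\gamma}$ at the remaining doses. The events used do not depend on $t$. ■

### A.3 Proof of Theorem 3.2

By Lemma A.3, each dose in the set has $B_\ell(d)>x$ for some $\ell\le L$, where $x:=n^{-\eta}\sqrt{J/n}/(\log n)^C$. At level $\ell$, this requires a coordinate of $c_\ell$ larger than $y:=2^{-\ell/2}x$ in absolute value.

By Lemma A.2(b), the number of such coordinates is $\lessapprox\delta^2y^{-2}(1\vee J/T)^{1/2}$. Their cells have total length $\lessapprox\delta^2x^{-2}(1\vee J/T)^{1/2}$. Summing over levels gives the first claim.

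Now let $T\ge n^{3\eta}s^2/n$. If $K=N$, Lemma A.2(a) covers all coordinates. If $K=T$, then $n^\eta\delta^2\lessapprox Ky^2$, so (a) shows that fewer than $K$ coordinates exceed $y$. In both cases (a) bounds their number by $\delta^2/y^2$, up to logarithms. ■

### A.4 Proof of Proposition 4.1

(i) Let $\varphi$ be the standard normal density and $h(x):=1\wedge\frac12e^{\mu x-\mu^2/2}$. Then $\int\varphi h=1/2-\varepsilon$, where $0\le\varepsilon\le P(N(\mu,1)>\mu^{-1}\log2)$. Since $\mu^2\le n^{-\eta}$, this is smaller than every power of $1/n$.

Replace each one in the binary matrix by a draw from the density proportional to $\varphi h$. Replace each zero by a draw from the density proportional to $\varphi(1-h)$. Rejection sampling with at most $n$ trials per entry does this with negligible failure probability. A fair bit becomes $N(0,1)$ and a planted one becomes $N(\mu,1)$, each up to $O(\varepsilon)$ in total variation. As $pJ\varepsilon\to0$, $s=o(\sqrt p)$ and $k=o(\sqrt J)$, the claim follows.

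(ii) Let $H$ and $H'$ be the numbers of rows and of columns shared by two independent plantings. Their factorial moments of order $j$ are at most $(s^2/p)^j$ and $(k^2/J)^j$.

Expand ordinary moments in factorial moments. The Stirling numbers satisfy $\sum_iS(j,i)\le j!$ and $S(j,i)\le\binom jii^{\,j-i}$. Hence, for $j\ge1$,

$$EH^j\le j!\,s^2/p,\qquad EH'^j\le(k^2/J+j)^j.$$

In a Gaussian shift model with random mean $\Theta$, the supremum of $(E_1f-E_0f)^2/\mathrm{Var}_0f$ over polynomials of degree at most $j_0$ is $\sum_{j=1}^{j_0}E\langle\Theta,\Theta'\rangle^j/j!$, where $\Theta'$ is an independent copy (Kunisky et al. (2019)). Here $\langle\Theta,\Theta'\rangle=\mu^2HH'$. For $j_0\le n^{\eta/2}T$, the sum is at most

$$\frac{s^2}p\sum_{j\ge1}\big(n^{-2\eta}+n^{-\eta/2}\big)^j\to0.\qquad■$$

### A.5 Proof of Theorems 4.1 and 4.2

It suffices to treat the two terms of (2.3) separately. For Theorem 4.1, set $\Pi=1$ throughout. In all the constructions, $D$ starts out equal to zero with probability $1/2$ and uniform on $[1,2]$ otherwise.

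**Step 1: The Covariate-Free Term**

Let $X\sim N(0,I_p)$ be independent of $(Y,D)$, and let $Y=\tau(D)+N(0,1)$ with $\tau(0)=0$. The Varshamov–Gilbert construction (Tsybakov (2009), Section 2.6) gives a family of admissible curves. Any two differ by at least $cJ_0^{-\gamma}$ on a set of length at least $c$, and no procedure identifies the true one with worst-case probability above $1/2$. Since $t\to0$, an estimate with $e(\check\tau,t)=o(J_0^{-\gamma})$ would identify it. This proves the bound for the first term.

**Step 2: A Family of Confounded Designs**

Let $v$ be an $s$-sparse unit vector and $a\in[0,1]$. Let $g$ be a function with $g(0)=0$ such that

$$\|g\|_{C^\rho}\le1/\log n,\qquad a\|g\|_{C^\gamma}\le1.\tag{A.7}$$

Define the law $Q$ by drawing $D$, $Y\sim N(0,1)$ and $Z\sim N(0,I_p)$ independently and setting

$$X=v\,(aY+g(D))+Z.$$

Gaussian conditioning gives

$$\beta=\frac{av}{1+a^2},\qquad\tau=-\frac{ag}{1+a^2},\qquad w(d,x)=\exp\Big(\frac{g(d)v'x-g(d)^2/2}{1+a^2}\Big).$$

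Moreover, $R$ given $(X,D)$ is $N(\tau(D),1/(1+a^2))$.

Let $P$ be $Q$ conditioned on $|v'X|\le\log n$. This leaves the law of $(Y,D)$ given $X$ unchanged, so the formulas above remain valid. By (A.7), the exponent in $w$ has bounded $C^\rho$ norm on this event. Among controls, $X$ is a truncated centered normal along $v$ and an independent standard normal in the other directions. Also $f_D\ge1/3$ for large $n$. Hence $P\in\mathcal P$. The total variation distance between $P^n$ and $Q^n$ is at most $nQ(|v'X|>\log n)\to0$.

Let $P_0\in\mathcal P$ be the untruncated law with $a=0$ and $g=0$.

**Step 3: Turning a Gaussian Matrix into a Sample**

Let $J\le n^{2/3}$. Take orthonormal bumps $\psi=(\psi_1,\dots,\psi_J)'$ on the $J$ equal cells of $[1,2]$, obtained by rescaling one smooth bump, and set $\psi(0)=0$. We may arrange that $\psi_j\gtrsim\sqrt J$ on half of its cell. For each fixed $b\ge0$, $\|u'\psi\|_{C^b}\lesssim|u|_\infty J^{b+1/2}$.

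Suppose we are given a $p\times(J+1)$ matrix $\bar W$ with independent $N(0,1)$ noise. Its mean is zero under the null. Under the alternative, its mean is $\mathbf 1_S(\nu,u')$ for a set $S$ of $s$ rows, a number $\nu\in[0,1]$ and a vector $u\in\mathbf R^J$.

Draw $(Y_i,D_i)$ as in Step 2, and let $F$ have rows $(Y_i,\psi(D_i)')$. With probability tending to one,

$$\|F\|_{\rm op}^2\le\sum_iY_i^2+\max_j\sum_i\psi_j(D_i)^2\le4n.$$

On this event, draw a fresh standard normal matrix $\tilde Z$ and let the $X_i'$ be the rows of

$$\frac{F\bar W'}{2\sqrt n}+\Big(I_n-\frac{FF'}{4n}\Big)^{1/2}\tilde Z.$$

Given $F$, the noise in this matrix is i.i.d. standard normal. Up to $o(1)$ in total variation, the output therefore has law $P_0^n$ under the null. Under the alternative, given $(S,u)$, it has law $Q^n$ with

$$v=\mathbf 1_S/\sqrt s,\qquad a=\nu\sqrt\delta/2,\qquad g=\sqrt\delta\,u'\psi/2.\tag{A.8}$$

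The construction takes polynomial time and uses neither $S$ nor $u$.

**Step 4: Undetectable Signals**

All quantities in (2.2) are powers of $n$ up to constants. So the maximum in (2.3) is attained, up to a constant, at a fixed power $J_1\le\sqrt n$.

Fix $0<\eta<\min\{\alpha/4,1/25\}$, and let $J\asymp J_1n^{4\eta}$ be a power of two. Evaluate $m$ and $\Pi$ at this $J$. Then $m/J\lesssim n^{-4\eta}$. Because $J\Pi/m$ is nondecreasing in $J$, we also have $\Phi(J)\gtrsim n^{-C\eta}\Phi(J_1)$, with $C$ depending only on $\gamma$ and $\rho$.

We now produce a testing problem as in Step 3, with $\nu\gtrsim n^{-2\eta}$ and a known number $\mu_1\gtrsim n^{-2\eta}\sqrt{\Pi/m}$. With probability tending to one, its alternative will satisfy

$$|u|_\infty\le\mu_1\log n,\qquad\#\{j:|u_j|\ge\mu_1\}\gtrsim n^\eta m.\tag{A.9}$$

*Case 1: $\Pi$ is bounded.* Let $\nu=1$. Let $u$ be a fixed unit vector with $\lceil n^\eta m\rceil$ nonzero entries, all equal to $\mu_1$. Let $S$ be uniform. With $H$ as in Section A.4, the chi-squared divergence from the null is

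$$Ee^{2H}-1\le\exp\big((e^2-1)s^2/p\big)-1\to0.$$

So every test has error probabilities summing to at least $1-o(1)$.

*Case 2: $\Pi\to\infty$.* Then $T<m$. Put $\bar m:=m\vee\sqrt{JT}$, so that

$$\Pi/m=\sqrt{J/T}\,/\,\bar m,\qquad\bar m\le\sqrt{Jm}\lesssim n^{-2\eta}J.$$

Start from the planted submatrix problem with $k=\lceil n^{-\eta}\sqrt{JT}\rceil$ and $\mu=n^{-\eta}T^{-1/2}$. These sequences are $T$-hard. With fresh Gaussian noise $Z$, the matrices $(W\pm Z)/\sqrt2$ have independent noise and the same planted block, now of height $\mu/\sqrt2$.

Sum the columns of the first matrix and divide by $\sqrt J$. This gives the first column of $\bar W$, with $\nu=\mu k/\sqrt{2J}\asymp n^{-2\eta}$.

Next, choose a power of two $b\asymp n^\eta\bar m/k$. Split the columns of the second matrix into groups of $b$. Rotate each group by an orthogonal Hadamard matrix, whose entries are $\pm b^{-1/2}$. This gives the other columns of $\bar W$.

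Since $kb/J\lesssim n^{-\eta}$, the expected number of planted columns that share a group is $o(k)$. The probability that some group contains more than $\log n$ of them is at most $J(kb/J)^{\log n}\to0$. A planted column that is alone in its group produces $b$ coordinates of $u$ of magnitude $\mu_1:=\mu/\sqrt{2b}$. Thus (A.9) holds, and

$$\mu_1^2\asymp n^{-4\eta}\sqrt{J/T}\,/\,\bar m=n^{-4\eta}\Pi/m.$$

**Step 5: Conclusion**

Replacing each of the last $J$ columns $x$ of $\bar W$ by $\theta x+\sqrt{1-\theta^2}\,z$, with $z$ fresh noise, multiplies $u$ by $\theta\in(0,1]$. Choose $\theta$ so that

$$\theta\,\delta\sqrt J\mu_1=\min\{\delta\sqrt J\mu_1,\ n^{-\eta}A(J)\}.$$

By (A.8) and (A.9), both quantities bounded in (A.7) are then $O(n^{-\eta}\log n)$, so (A.7) holds. Moreover,

$$|\tau|\gtrsim\nu\theta\,\delta\sqrt J\mu_1\gtrsim n^{-4\eta}\Phi(J)$$

on a set of length $\gtrsim n^\eta m/J\ge n^\eta t$. Put $x_n:=n^{-\epsilon/2}\Phi(J_1)$ and take $\eta$ small relative to $\epsilon$. For large $n$, we then have $|\tau|>2x_n$ on a set of length at least $4t$.

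Suppose that $\sup_{\mathcal P}P(e(\check\tau,t)>x_n)\le1/4$ for infinitely many $n$. Apply $\check\tau$ to the sample from Step 3. Under the null, the set $\{|\check\tau|>x_n\}$ has length at most $t$ with probability at least $3/4-o(1)$. Under the alternative, it has length at least $3t$ with probability at least $3/4-o(1)$.

Evaluate $\check\tau$ at $\lceil n/t\rceil$ uniform doses, and reject if more than a fraction $2t$ of them lie in this set. By Chebyshev's inequality, the error probabilities of this test sum to at most $1/2+o(1)$ along the subsequence. In Case 1 this is impossible. In Case 2 the test runs in time $n^{O(T)}$ whenever $\check\tau$ has budget $T$, which contradicts Assumption 4.1. Together with Step 1, this proves both theorems. ■

### A.6 Proof of Corollary 4.1

At $J=J_0$, the squared ratio of $\delta\sqrt{J\Pi/m}$ to $J_0^{-\gamma}$ is $(s^2/n)\,\Pi/m$, and

$$m/\Pi=\min\big\{m,\ \max\{T,\ m\sqrt{T/J_0}\}\big\}.$$

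At $t=t^*\le1$ this gives $m/\Pi\gtrsim s^2/n$. Since $J\Pi/m$ is nondecreasing in $J$, it follows that $r(t^*,T)\lesssim J_0^{-\gamma}$. Theorem 3.1 gives (i).

Under the conditions of (ii), $m/\Pi$ is smaller than $s^2/n$ by a power of $n$. When $\omega\ge2\sigma-1$, the same is true of $m$ itself, so we may take $\Pi=1$. Also, $\delta^{1/2}$ exceeds $J_0^{-\gamma}$ by a power of $n$, because $\sigma>1/2$ and $\gamma\ge1/2$. Hence, for small $c'>0$, $\Phi(n^{-c'}J_0)$ exceeds $J_0^{-\gamma}$ by a power of $n$. Apply Theorem 4.1 or Theorem 4.2. ■

### A.7 Proof of Corollary 4.2

For finite $q$, $\|\hat\tau-\tau\|_{L^q}^q=\int_0^1e(\hat\tau,t)^q\,\mathrm dt$. The function $r(\cdot,T)$ is nonincreasing and is constant on $[0,1/n]$. So $\int_0^1r(t,T)^q\,\mathrm dt\le(1+\log n)\,r_q(T)^q$, and the upper bound follows from Theorem 3.1. For $q=\infty$, use $t=0$.

Conversely, $\|\check\tau-\tau\|_{L^q}\ge t^{1/q}e(\check\tau,t)$. Apply the lower bounds at $t=n^{-\alpha}$, with $\alpha>0$ arbitrarily close to a maximizing exponent.

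For the formulas, we may maximize over all $J\ge1$, which changes $r$ by at most $J_0^{-\gamma}$. We may also take $t\ge1/J$. If $\rho\ge\gamma$, then $A(J)=\delta^{1/2}J^{-\rho}$. If $\rho=0$, we may use $A(J)=J^{-\gamma}$, because $\Pi\le m$ and $\min\{J^{-\gamma},\delta\sqrt J\}\le\delta^{1/2}$. In both cases $A(J_a)=\delta J_a^{1/2}$ and $A(J_b)=\delta J_b^{1/4}$.

With unlimited time, we maximize $t^{1/q}\min\{A(J),\delta t^{-1/2}\}$. The maximum is attained at $J=1/t=J_a$.

With $T=1$, we maximize $t^{1/q}\min\{A(J),\ \delta J^{1/2},\ \delta J^{1/4}t^{-1/2}\}$. There are three ranges of $J$.

- For $J\le J_a$, the best $t$ is $J^{-1/2}$, and the value $\delta J^{1/2-1/(2q)}$ is increasing in $J$.
- For $J_a\le J\le J_b$, the best $t$ is $\delta^2J^{1/2}/A(J)^2$. The value is proportional to a power of $J$, so it is largest at an endpoint.
- For $J\ge J_b$, the best $t$ is $1$, and the value $A(J)$ is decreasing in $J$.

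The maximum is therefore $\delta\max\{J_a^{1/2-1/(2q)},J_b^{1/4}\}$. ■
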